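# Quasi-monotone Subgradient Methods for Convex Objectives with Unknown Drift

Claude

*Autonomous unpublished manuscript*

**Abstract** We study real-time minimization of a nonsmooth convex function that changes in an unknown way. The feasible set is compact and has a prox-function. The only information is one bounded subgradient per step, taken at the current test point. We construct a method whose error at *every* step $t$ is at most $O(1/\sqrt m+\ln(et/m)/m)$ plus three times the total variation of the objective over the last $m$ steps, for all $m\le t$ at once. Under bounded unbiased noise of unknown level $\sigma$, this holds in expectation with an additional term $O(\sigma\sqrt{\ln(et/m)/m})$. Both logarithmic terms are unavoidable for methods satisfying the bound with $m=t$: the first for deterministic methods in high dimension, the second already in dimension one when $t/m$ is large. In the Euclidean setting, a second method handles $\delta$-subgradients and replaces total variation by maximal deviation, at the cost of further logarithmic factors.

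**Keywords** Nonsmooth convex optimization · Subgradient methods · Time-varying objectives · Last iterate · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C15 · 68Q25

## 1 Introduction

The classical theory of subgradient methods [3] certifies the best point of a trajectory, or an average of its points. This is not enough when the method steers a real system, since every test point is then a decision that is carried out. Nesterov and Shikhman [1] removed this obstacle. By adding an averaging step in the primal space to dual averaging [2], they obtained the rate $O(1/\sqrt t)$ for all test points, without using function values. They called such methods *quasi-monotone*. Their leading example is a regulator who adjusts taxes for an unlimited time and observes only total pollution. The idea was later extended to noisy subgradients and general online learning schemes [4, 5].

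These results assume that the system never changes. Over an unlimited time, however, technologies and pollution limits do change. Since the $t$th step of the method in [1] has length $O(1/t)$, a regulator who has worked for a long time needs a comparably long time to react. Online learning offers methods that adapt to unknown changes, but their guarantees again concern averages. This leaves the following question.

*Can every test point be nearly optimal for the current objective, when nothing is known about how this objective changes?*

The two requirements are in conflict. To react quickly, a method needs long steps. If the objective has not changed, one long step can destroy the accuracy already reached. Moreover, several candidate trajectories cannot be tested side by side, because each test is itself a decision.

We give a positive answer. Let $L$ bound the subgradients, and let $R$ be the size of the compact feasible set, measured by a prox-function. For exact subgradients, our main method guarantees, for every sequence of convex functions $f_1,f_2,\dots$ and every $t$,

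$$
f_t(x_t)-f_t^*\le \min_{1\le m\le t}\left\{CLR\left(\frac1{\sqrt m}+\frac{\ln(et/m)}m\right)+3V_{t,m}\right\}. \tag{1}
$$

Here $C$ is an absolute constant and $V_{t,m}$ is the total variation of the last $m$ functions. For a fixed objective, $m=t$ gives the rate of [1], with no logarithm. If the objective last changed $m\ge\ln^2(et)$ steps ago, the error is $O(LR/\sqrt m)$. This is the rate of a method that was told about the change and restarted at the right moment. We also treat noisy subgradients and determine the unavoidable cost of not knowing the drift.

## 2 Comparative Analysis of Existing Approaches

Let $Q\subset\mathbb R^N$ be compact and convex, and let $f_1,f_2,\dots$ be continuous convex functions on $Q$. At step $t$, a method chooses $x_t\in Q$ and receives a subgradient $g_t$ of $f_t$ at $x_t$, possibly with noise. Its error is

$$
\Delta_t=f_t(x_t)-f_t^*,\qquad f_t^*=\min_Q f_t .
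$$

Put $\operatorname{osc}h=\max_Qh-\min_Qh$. We measure the drift by

$$
\nu_t=\operatorname{osc}(f_t-f_{t-1}),\qquad V_{t,m}=\sum_{s=t-m+2}^{t}\nu_s .
$$

Thus $V_{t,m}=0$ if the last $m$ functions coincide. Evaluating $f_t-f_s$ at $x$ and at a minimizer of $f_t$, we obtain

$$
f_t(x)-f_t^*\le f_s(x)-f_s^*+\operatorname{osc}(f_t-f_s),\qquad x\in Q. \tag{2}
$$

The *double averaging method* [1] has the form

$$
x_t=\frac{x_{t-1}+w_tv_t}{1+w_t}, \tag{3}
$$

where $v_t$ is produced by dual averaging and $w_t=1/t$. If the minimizer jumps by a distance of order $R$ at time $t$, the method needs a number of steps of order $t$ to follow it. Restarts or constant weights give a faster reaction, but they must be tuned to the drift.

*Strongly adaptive methods* [8–10] need no such tuning. The method of [10] guarantees

$$
\frac1m\sum_{s=t-m+1}^t[f_s(x_s)-f_s(x)]\le O\left(LR\sqrt{\frac{\ln(et)}m}\right),\qquad x\in Q, \tag{4}
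$$

for all $m\le t$; see [12] for a recent extension. As shown in [11], this yields the optimal cumulative error of [7], up to logarithms, without knowledge of the variation. However, (4) allows an error of order $LR$ at every step whose number is a perfect square. It therefore does not imply convergence of the test points, even for a fixed objective.

Bounds for *individual* points under drift are known in other settings. The tracking estimates of [13] use smoothness and strong convexity. The procedures of [14, 15] choose a window of past data adaptively and have guarantees similar in form to (1). They need to evaluate the past losses at decisions that were never implemented. To our knowledge, no bound of this form was known for nonsmooth convex functions observed through one subgradient at the implemented point.

Our construction uses several known ideas. Dyadic time blocks come from [8, 9]. Multiplicative updates and their interpretation as betting appear in [16, 17], and an inner learner maximizing the logarithm of wealth is used in [18]. Combining time scales through strategies that can lose very little goes back to [19]. Treating the increments of the test points as the actions of a learner is an idea of [20]. The new element is that the averaging weights in (3) are *paid for by the decrease of the objective*. This gives a single Lyapunov function for all time scales.

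**Contents** Section 3 presents the main method. Section 4 contains the lower bounds. In Section 5 we treat inexact subgradients and drift of large total variation. Section 6 applies the results to taxation of a changing industry.

**Notation** We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and write $a_+=\max\{a,0\}$. Time intervals consist of integers, and $V(I)=\sum_{s\in I}\nu_s$. The letter $C$ denotes absolute constants, which may differ between formulas.

## 3 Method with Self-Financing Averaging

**Assumption 3.1**

1. A continuous function $d$ on $Q$ is known, which is strongly convex with parameter one and satisfies $0=d(x_0)\le d(x)\le\frac12R^2$ on $Q$ for some $x_0\in Q$.
2. There is a filtration $\{\mathcal F_t\}$ such that $f_t$ and $x_t$ are $\mathcal F_{t-1}$-measurable and $g_t$ is $\mathcal F_t$-measurable. With $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$, we have
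$$
f_t(y)\ge f_t(x_t)+\langle\bar g_t,y-x_t\rangle,\qquad y\in Q,
$$
$$
\|g_t\|_*\le L,\qquad \mathbb E\left[\|g_t-\bar g_t\|_*^2\mid\mathcal F_{t-1}\right]\le\sigma^2 .
$$

The functions $f_t$ may thus react to the decisions of the method. The constants $L$ and $R$ are known, but $\sigma$ is not. The case $\sigma=0$ corresponds to exact subgradients.

By strong convexity, the diameter of $Q$ is at most $2R$. Putting $S=2LR$, we get

$$
|\langle g_t,x-y\rangle|\le S\quad(x,y\in Q),\qquad 0\le\Delta_t\le S .
$$

A *block* is an interval $I=(kn,(k+1)n]$, where the *length* $n\in\{1,2,4,\dots\}$ and the *index* $k$ is a positive integer. Two blocks are either disjoint or nested. An *agent* is a pair $\alpha=(I,\kappa)$, where $I$ is a block of length $n$ and

$$
\kappa\in\left\{\tfrac12,\tfrac14,\tfrac18,\dots\right\},\qquad\kappa\ge\frac1{2\sqrt n}.
$$

We denote its parameters by $n_\alpha,k_\alpha,\kappa_\alpha$. The agent is active at the steps $t\in I$. It keeps a dual vector $G_\alpha$ and a weight $w_\alpha$, with initial values

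$$
G_\alpha=0,\qquad w_\alpha=\frac3{n_\alpha k_\alpha^3}.
$$

Below, $\alpha$ runs over the agents active at step $t$.

> **Subgradient Method with Self-Financing Averaging** $(t\ge1)$  (5)
>
> **1.** Compute $v_\alpha=\arg\min\limits_{x\in Q}\left\{\langle G_\alpha,x\rangle+\frac{2L\sqrt{n_\alpha}}R\,d(x)\right\}$.
>
> **2.** Set $x_t=\dfrac{x_{t-1}+\sum_\alpha w_\alpha v_\alpha}{1+\sum_\alpha w_\alpha}$ and receive $g_t$.
>
> **3.** Compute $q_\alpha=1+\dfrac{\kappa_\alpha}S\langle g_t,x_t-v_\alpha\rangle$.
>
> **4.** Update $G_\alpha:=G_\alpha+\dfrac{g_t}{q_\alpha}$ and $w_\alpha:=\min\left\{\dfrac3{n_\alpha},\ \dfrac{n_\alpha}{n_\alpha+2}\,q_\alpha w_\alpha\right\}$.

Note that $\frac12\le q_\alpha\le\frac32$ and $x_1=x_0$. A step needs one oracle call and $O(\ln^2(et))$ auxiliary minimizations. The points $v_\alpha$ are never tested.

Dividing $f_t$, $g_t$, $L$ and $\sigma$ by $S$ does not change the test points. Hence we take $S=1$ in the lemmas and proofs of this section.

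Let $w_{\alpha,t}$ and $w^+_{\alpha,t}$ be the weight before and after Step 4, and put $\tilde w_{\alpha,t}=\frac{n_\alpha}{n_\alpha+2}q_{\alpha,t}w_{\alpha,t}$. We call $w_\alpha/\kappa_\alpha$ the *capital* of the agent. Define the updated capital, the *surplus* removed by truncation, and the Lyapunov function:

$$
W_{\alpha,t}=\frac{w^+_{\alpha,t}}{\kappa_\alpha},\qquad
\pi_{\alpha,t}=\frac{\tilde w_{\alpha,t}-w^+_{\alpha,t}}{\kappa_\alpha}\ge0,\qquad
\Phi_t=\Delta_t+\sum_\alpha W_{\alpha,t}.
$$

Let $e_t$ be the total initial capital of the agents starting at step $t$.

**Lemma 3.1** *For $t\ge2$ we have*

$$
\Phi_t+\sum_\alpha\left(\frac2{n_\alpha}W_{\alpha,t}+\pi_{\alpha,t}\right)\le\Phi_{t-1}+e_t+\nu_t+\xi_t, \tag{6}
$$

*where $\xi_t=\langle g_t-\bar g_t,x_{t-1}-x_t\rangle$ has mean zero. Moreover, for every $t\ge1$ and every block $I$ of length $n$,*

$$
\sum_{\alpha:\,n_\alpha>n}W_{\alpha,t}\le\frac{29}{\sqrt n},\qquad\Phi_t\le42,\qquad\sum_{s\in I}e_s\le\frac{48}{\sqrt n}. \tag{7}
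$$

*Proof* By Step 2, $x_{t-1}-x_t=\sum_\alpha w_{\alpha,t}(x_t-v_{\alpha,t})$. The subgradient inequality at $x_t$ and (2) therefore give

$$
\Delta_t+\sum_\alpha w_{\alpha,t}\langle g_t,x_t-v_{\alpha,t}\rangle\le\Delta_{t-1}+\nu_t+\xi_t .
$$

By Steps 3 and 4,

$$
w_{\alpha,t}\langle g_t,x_t-v_{\alpha,t}\rangle
=\frac{(1+2/n_\alpha)\tilde w_{\alpha,t}-w_{\alpha,t}}{\kappa_\alpha}
\ge\left(1+\frac2{n_\alpha}\right)W_{\alpha,t}+\pi_{\alpha,t}-\frac{w_{\alpha,t}}{\kappa_\alpha}.
$$

Since $\sum_\alpha w_{\alpha,t}/\kappa_\alpha\le\Phi_{t-1}-\Delta_{t-1}+e_t$, we obtain (6).

For the agents of one block of length $n$, the sum of $1/\kappa_\alpha$ is at most $4\sqrt n$. Their total capital is thus always at most $12/\sqrt n$. Summing over the lengths $2n,4n,\dots$ gives the first bound in (7). Taking $n=1$, we get $\Phi_t\le1+12+29$.

For each length greater than $n$, at most one block starts in $I$. These blocks contribute at most $29/\sqrt n$ to $\sum_{s\in I}e_s$. Exactly $2^i$ blocks of length $2^{-i}n$ start in $I$, and each has index at least $2^i$. Together they contribute at most

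$$
\sum_{i\ge0}2^i\cdot2^{-3i}\cdot\frac{12\cdot2^{i/2}}{\sqrt n}\le\frac{19}{\sqrt n}.\qquad\square
$$

Thus the error can grow only through drift, noise, or spending of capital. Next we show that a persistent error forces an agent to produce a large surplus.

**Lemma 3.2** *Let $\alpha=(I,\kappa)$, where $I$ has length $n$ and index $k$. Omitting the subscript $\alpha$, we have, for all $u\in Q$,*

$$
\sum_{t\in I}\frac{\langle g_t,v_t-u\rangle}{q_t}\le\sqrt n, \tag{8}
$$

$$
\sum_{t\in I}\ln q_t\ge\sum_{t\in I}\ln\left(1+\kappa\langle g_t,x_t-u\rangle\right)-\kappa\sqrt n, \tag{9}
$$

$$
\sum_{t\in I}\pi_t\ge\frac3{\kappa n}\left(\sum_{t\in I}\ln q_t-2-3\ln k\right). \tag{10}
$$

*Proof* Inequality (8) is the usual estimate for dual averaging [2]. Put $\gamma=2L\sqrt n/R$, and let $\psi_t$ be the minimal value in Step 1, initially zero. By strong convexity and $\|g_t/q_t\|_*\le2L$,

$$
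\psi_{t+1}\ge\psi_t+\min_{x\in Q}\left\{\frac\gamma2\|x-v_t\|^2+\frac{\langle g_t,x\rangle}{q_t}\right\}\ge\psi_t+\frac{\langle g_t,v_t\rangle}{q_t}-\frac{2L^2}\gamma .
$$

After the last update, the minimal value is at most $\sum_{t\in I}\langle g_t,u\rangle/q_t+\gamma R^2/2$. Hence the left-hand side of (8) is at most $\gamma R^2/2+2nL^2/\gamma=S\sqrt n$.

The function $v\mapsto\ln(1+\kappa\langle g_t,x_t-v\rangle)$ is concave on $Q$. At $v_t$ it has value $\ln q_t$ and gradient $-\kappa g_t/q_t$. Thus (9) follows from (8).

If $\pi_t>0$, then $w_t^+=3/n$. Therefore, at every step,

$$
\pi_t=\frac3{\kappa n}\left(\frac{\tilde w_t}{w_t^+}-1\right)\ge\frac3{\kappa n}\left(\ln q_t-\ln\left(1+\frac2n\right)+\ln\frac{w_t}{w_t^+}\right).
$$

The last logarithms telescope. The initial weight is $3/(nk^3)$ and the final one is at most $3/n$. This proves (10). □

Put

$$
\bar\sigma=\min\left\{1,\frac\sigma L\right\},\qquad\rho(n,\lambda)=\frac1{\sqrt n}+\frac\lambda n+\bar\sigma\sqrt{\frac\lambda n}.
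$$

**Lemma 3.3** *For every block $I=(a,b]$ of length $n$ and index $k$,*

$$
\mathbb E\Phi_b\le\tfrac13\mathbb E\Phi_a+69\rho(n,1+\ln k)+3\mathbb EV(I). \tag{11}
$$

*If $\sigma=0$, this holds without expectations.*

*Proof* Put $\lambda=1+\ln k$. Let $\kappa$ be the largest power of two not exceeding $\min\{\frac12,\bar\sigma^{-1}\sqrt{\lambda/n}\}$, with $\kappa=\frac12$ if $\sigma=0$. Since $\lambda\ge1\ge\bar\sigma$, the pair $\alpha=(I,\kappa)$ is an agent. Moreover,

$$
6\kappa\bar\sigma^2+\frac{9\lambda}{\kappa n}\le B:=\frac{18\lambda}n+24\bar\sigma\sqrt{\frac\lambda n}. \tag{12}
$$

Let $u$ be the minimizer of $f_{a+1}$ with the least value of $d$. It is $\mathcal F_a$-measurable. For $t\in I$, the variable $z_t=\langle g_t,x_t-u\rangle$ lies in $[-1,1]$ and has conditional variance at most $\bar\sigma^2$. By (2), its conditional mean satisfies

$$
\bar z_t\ge f_t(x_t)-f_t(u)\ge\Delta_t-V(I).
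$$

On $[-1,1]$, the function $\varphi(z)=\kappa^{-1}\ln(1+\kappa z)$ satisfies $\varphi(0)=0$, $\frac23\le\varphi'\le2$ and $\varphi''\ge-4\kappa$. Hence

$$
\mathbb E[\varphi(z_t)\mid\mathcal F_{t-1}]\ge\varphi(\bar z_t)-2\kappa\bar\sigma^2\ge\tfrac23\Delta_t-2V(I)-2\kappa\bar\sigma^2 .
$$

Together with (9), (10) and (12), this gives

$$
\mathbb E\sum_{t\in I}\pi_{\alpha,t}\ge\frac2n\sum_{t\in I}\mathbb E\Delta_t-6\mathbb EV(I)-\frac3{\sqrt n}-B .
$$

On the other hand, by (7), the sum over all active agents satisfies

$$
\sum_\beta\frac2{n_\beta}W_{\beta,t}\ge\frac2n\left(\Phi_t-\Delta_t-\frac{29}{\sqrt n}\right).
$$

Summing (6) over $I$ and using these two bounds and (7), we get

$$
\mathbb E\Phi_b+\frac2n\sum_{t\in I}\mathbb E\Phi_t\le\mathbb E\Phi_a+7\mathbb EV(I)+\frac{109}{\sqrt n}+B .
$$

By (6) and (7), every $t\in I$ also satisfies $\mathbb E\Phi_t\ge\mathbb E\Phi_b-48/\sqrt n-\mathbb EV(I)$. Therefore

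$$
3\mathbb E\Phi_b\le\mathbb E\Phi_a+9\mathbb EV(I)+\frac{205}{\sqrt n}+B,
$$

which implies (11). If $\sigma=0$, then $\xi_t=0$ and $z_t=\bar z_t$, so no expectations are needed. □

To forget everything that happened before the last $m$ steps, we apply (11) along a chain of blocks of doubling lengths. Let $6\le m\le t$ and $\ell=\ln(et/m)$. Let $2^j$ be the largest power of two not exceeding $m/6$, and let $b_0$ be the largest multiple of $2^j$ not exceeding $t$. Define

$$
n_i=2^{j-i},\qquad b_{i+1}=b_i-n_i,\qquad I_i=(b_{i+1},b_i],\qquad i=0,\dots,j. \tag{13}
$$

Then

$$
b_{j+1}\ge t-\frac m2+2,\qquad n_i>\frac{2^{-i}m}{12},\qquad\ln\frac{et}{n_i}\le(i+4)\ell . \tag{14}
$$

Since $b_{i+1}$ is a positive multiple of $n_i$, each $I_i$ is a block. Its index $k_i$ is at most $t/n_i$.

**Theorem 3.1** *Under Assumption 3.1, the test points of method (5) satisfy, for all $1\le m\le t$,*

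$$
\mathbb E\Delta_t\le C\left(\frac{LR}{\sqrt m}+\frac{LR\ln(et/m)}m+\sigma R\sqrt{\frac{\ln(et/m)}m}\right)+3\mathbb EV_{t,m}. \tag{15}
$$

*For exact subgradients, this holds without expectations, which gives (1).*

*Proof* For $m<6$, use $\Delta_t\le S$. Otherwise, consider the chain (13). By (14),

$$
\rho(n_i,1+\ln k_i)\le12(i+4)2^i\rho(m,\ell).
$$

Start from $\Phi_{b_{j+1}}\le42$ and apply (11) to $I_j,I_{j-1},\dots$ in turn. The series $\sum_i(i+4)(2/3)^i$ converges, and $3^{-j}\le12/m$. Hence, for $r=0$ and $r=1$,

$$
\mathbb E\Phi_{b_r}\le C\rho(m,\ell)+3\sum_{i=r}^j\mathbb EV(I_i). \tag{16}
$$

The interval $(b_0,t]$ lies in a block of length $n_0$. So (6) and (7) give

$$
\mathbb E\Delta_t\le\mathbb E\Phi_t\le\mathbb E\Phi_{b_0}+\frac{48}{\sqrt{n_0}}+\mathbb EV((b_0,t]).
$$

The intervals involved are disjoint, and by (14) their total variation is at most $V_{t,m}$. Restoring the scale $S$, we get (15). □

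If the subgradients are known to be exact, only the agents with $\kappa=\frac12$ need to be kept, and the proof is unchanged.

**Corollary 3.1** *Suppose in addition that $\nu_s\le\nu LR$ for all $s$, with an unknown $\nu\in(0,1]$. Then, at every step,*

$$
\Delta_t\le CLR\left(t^{-1/2}+\nu^{1/3}+\sqrt{\nu\ln(et)}\right)\quad\text{if }\sigma=0, \tag{17}
$$

$$
\mathbb E\Delta_t\le CLR\left(t^{-1/2}+(\nu\ln(et))^{1/3}\right)\quad\text{for any }\sigma .
$$

*Proof* Take $m=\min\{t,\lceil M\rceil\}$, so that $V_{t,m}\le\nu LRM$. For the first bound, use $M=\max\{\nu^{-2/3},\sqrt{\ln(et)/\nu}\}$. For the second, use $M=\nu^{-2/3}\ln^{1/3}(et)$. Here we may assume $\sigma\le2L$, and since $\Delta_t\le S$, the term $\ell/m$ may be replaced by $\sqrt{\ell/m}$. □

One may prefer a guarantee that does not deteriorate as $t\to\infty$. It suffices to limit the longest window.

**Corollary 3.2** *Let $T$ be a power of two. In method (5), keep only the blocks of length $n\le T$, and replace each index $k$ by $\min\{k,T/n\}$. Then Theorem 3.1 holds for all $m\le\min\{t,T\}$, with $\ln(et/m)$ replaced by $\ln(e\min\{t,T\}/m)$.*

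*Proof* The proofs use two properties of the indices. First, a sub-block of relative length $2^{-i}$ has index at least $2^i$. This remains true. Second, $k_i\le t/n_i$, which now becomes $k_i\le\min\{t,T\}/n_i$. □

## 4 Lower Complexity Bounds

In this section $Q$ is the Euclidean unit ball and $L=R=1$. All functions are convex and 1-Lipschitz.

### 4.1 Exact Subgradients

We consider deterministic methods, which may also observe the values $f_s(x_s)$. The oracle may return any valid subgradient.

**Theorem 4.1** *Let $1\le m\le t$ and $N\ge2t$, and fix a deterministic method.*

1. *For every $\nu>0$, there is a sequence with all $\nu_s\le\nu$ and $\Delta_t\ge\min\{\nu m,m^{-1/2}\}$. There is also a sequence with $V_{t,m}=0$ and $\Delta_t\ge m^{-1/2}$.*
2. *Suppose that, for some $K\ge1$, the method guarantees on all sequences*
$$
\Delta_s\le K\left(s^{-1/2}+V_{s,s}\right),\qquad s\le t. \tag{18}
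$$
*Then there is a sequence with $V_{t,m}=0$ and*
$$
\Delta_t\ge\frac13\min\left\{1,\frac{\ln(t/m)}{2Km}\right\}.
$$

*Proof* 1. We adapt the classical resisting oracle [3]. Answer the first $t-m$ queries with zero values and zero subgradients. At step $s=t-m+i$, choose a unit vector $p_i$ orthogonal to $x_1,\dots,x_s$ and to $p_1,\dots,p_{i-1}$. Return the value $\max_{r\le i}\langle p_r,x_s\rangle\ge0$ and a vector $p_r$ attaining it. All these answers are valid for

$$
f_s=\max\{h,-\nu(s-t+m)_+\},\qquad h(x)=\max_{r\le m}\langle p_r,x\rangle .
$$

We have $\nu_s\le\nu$, $f_t(x_t)\ge0$ and $\min_Qh=-m^{-1/2}$. This proves the first claim. For $\nu=1$, the last $m$ functions coincide with $h$ on $Q$, which proves the second.

2. Put $\varepsilon=\min\{1,\ln(t/m)/(2Km)\}$. If $\varepsilon<3/\sqrt m$, the claim follows from Part 1. So let $\varepsilon\ge3/\sqrt m$. Then $t\ge2m$.

Again answer the first $t-m$ queries with zeros. Choose a unit vector $p$ orthogonal to $x_1,\dots,x_{t-m+1}$, and answer all further queries according to the function $-\varepsilon\langle p,x\rangle$. For $s>t-m$, put

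$$
M_s=\max_{t-m<i\le s}\langle p,x_i\rangle\in[0,1],
$$

so that $M_{t-m+1}=0$. For $a\in[0,1]$, define

$$
h^a(x)=\max\{-\varepsilon\langle p,x\rangle,\ \langle p,x\rangle-(1+\varepsilon)a\}.
$$

Its minimum is $-\varepsilon a$, and its first piece is active when $\langle p,x\rangle\le a$. Let $F^a$ be the sequence equal to $\max\{h^a,0\}$ up to step $t-m$, and to $h^a$ afterwards. Its total variation is at most $\varepsilon a$.

Fix $s$ with $t-m<s<t$, and take $a=M_s$. The first $s$ answers are valid for $F^a$, so the method generates the same point $x_{s+1}$ on this sequence. Its error there is at least $\langle p,x_{s+1}\rangle-a$. Thus (18) gives

$$
M_{s+1}\le(1+K\varepsilon)M_s+K\sqrt{2/t}.
$$

Consequently,

$$
M_t\le\frac{\sqrt{2/t}}\varepsilon\,e^{K\varepsilon m}\le\frac{\sqrt2}{\varepsilon\sqrt m}<\frac12 .
$$

All the answers are valid for $F^1$. On this sequence, $V_{t,m}=0$ and $\Delta_t=\varepsilon(1-\langle p,x_t\rangle)\ge\varepsilon/2$. □

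Condition (18) is the case $m=t$ of (1). Hence, in high dimension, a deterministic method satisfying this one case cannot improve the term $\min\{1,m^{-1/2}+\ell/m\}$ by more than a factor $O(K)$, for any window. Part 1, applied with $m=t$ and with $m=\lceil\nu^{-2/3}\rceil$ when this is at most $t$, shows that the first two terms in (17) are needed even if $\nu$ is known.

### 4.2 Noisy Subgradients

Here a method sees only the vectors $g_s$ and may be randomized. The proof is the two-point argument familiar from adaptive estimation [21].

**Theorem 4.2** *Let $N=1$, $0<\sigma\le1$ and $K\ge1$. Suppose that a method guarantees $\mathbb E\Delta_t\le K/\sqrt t$ for every fixed objective and every oracle satisfying Assumption 3.1. If $\ln(t/m)\ge9+6\ln(K/\sigma)$, then there are a sequence with $V_{t,m}=0$ and an oracle satisfying the same assumption, such that*

$$
\mathbb E\Delta_t\ge\frac\sigma{12}\min\left\{1,\sqrt{\frac{\ln(t/m)}m}\right\}.
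$$

*Proof* Put $\lambda=\ln(t/m)$ and $\varepsilon=\min\{\frac12,\frac16\sqrt{\lambda/m}\}$. Since $\lambda\ge9$, we have $\varepsilon\ge1/(2\sqrt m)$.

Under the law $P_0$, all functions equal $\sigma\varepsilon x$. Under $P_1$, the last $m$ of them are replaced by $-\sigma\varepsilon x$. The oracle returns independent values $\pm\sigma$ with the correct means. The Kullback–Leibler divergence between the laws of the observations satisfies

$$
\mathrm{KL}(P_1\|P_0)\le m\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3m\varepsilon^2\le\frac\lambda{12}.
$$

Let $A=\{x_t\ge0\}$. Under $P_0$, the error on $A$ is at least $\sigma\varepsilon$. Hence

$$
P_0(A)\le\frac K{\sigma\varepsilon\sqrt t}\le\frac{2K}\sigma e^{-\lambda/2}\le e^{-\lambda/3}.
$$

The data processing inequality gives $\mathrm{KL}(P_1\|P_0)\ge P_1(A)\lambda/3-\ln2$. Therefore $P_1(A)\le\frac14+\frac{3\ln2}\lambda<\frac12$. Under $P_1$, the error outside $A$ is at least $\sigma\varepsilon$, so its expectation is at least $\sigma\varepsilon/2$. □

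## 5 Inexact Subgradients and Rough Drift

Total variation is a pessimistic measure for an objective that oscillates rapidly within a narrow band. It is also unsuitable for approximately computed subgradients. Both situations are covered by the following condition on the last $m$ answers: for some continuous convex function $f$ and some $\delta\ge0$,

$$
f(y)\ge f(x_s)+\langle g_s,y-x_s\rangle-\delta,\qquad y\in Q,\quad t-m<s\le t. \tag{19}
$$

For exact subgradients of a drifting objective, (19) holds with $f=f_t$ and $\delta=\max_{t-m<s\le t}\operatorname{osc}(f_s-f_t)$.

Let the norm be Euclidean, $\operatorname{diam}Q\le D$ and $\|g_s\|\le L$. We apply the distance-based step size of [22] on all blocks simultaneously.

> **Subgradient Method with Sliding Distances** $(x_1\in Q,\ t\ge1)$  (20)
>
> **1.** Set $h_t=\dfrac1{4L\sqrt{\log_2(2t)}}\max\left\{\dfrac D{\sqrt t},\ \max\limits_{\text{blocks }I\ni t}\dfrac{\|x_t-x_{\min I}\|}{\sqrt{|I|}}\right\}$.
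>
> **2.** Update $x_{t+1}=\operatorname{proj}_Q(x_t-h_tg_t)$.

An empty inner maximum is taken to be zero.

**Theorem 5.1** *In this setting, let the points be generated by (20). For all $1\le m\le t$, and all $f$ and $\delta$ satisfying (19),*

$$
f(x_t)-\min_Qf\le4\delta\log_2(2m)+CLD\,\frac{\sqrt{\ln(et)}\,\ln(et/m)}{\sqrt m}.
$$

*Proof* Rescale so that $L=D=1$, and put $f^*=\min_Qf$. For $t-m<s\le t$, condition (19) gives $f(x_s)-f^*\le1+\delta$. This settles the case $m<6$. It also gives, for any positive step size and any $u\in Q$,

$$
\|x_{s+1}-u\|^2\le\|x_s-u\|^2-2h_s\left[f(x_s)-f(u)-\delta-\tfrac12h_s\right]. \tag{21}
$$

For $m\ge6$, take the chain (13) and put

$$
E_i=\delta+\max_{b_i\le s\le t}f(x_s)-f^*,\qquad K=\sqrt{8\log_2(2t)},\qquad\Lambda=\log_2(2m).
$$

Then $2\le\Lambda\le K^2/8$, and $K\le4\sqrt{\log_2(2s)}\le\sqrt2K$ for $t/2\le s\le t$. Fix $i\le j$, write $I_i=(a,a+n]$, and define

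$$
E=E_{i+1},\qquad H=\frac1{K\sqrt n}+\frac{4E}{K^2},\qquad\theta=\delta+\frac H2,\qquad\varepsilon=\frac{3K\ln(et/n)}{\sqrt n}.
$$

*Step 1: $h_s\le H$ for $a<s\le t$.* We use induction on $s$. In the formula for $h_s$, the first term and the blocks of length at least $n$ give at most $1/(K\sqrt n)$. A shorter block $J\ni s$ starts at some $p>a$. Summing (21) from $p$ to $s-1$ with $u=x_p$, we get

$$
\|x_s-x_p\|^2\le|J|H(2E+H)\le|J|K^2H^2 .
$$

So this block gives at most $H$.

*Step 2: some $p\in I_i$ satisfies $f(x_p)-f^*\le\theta+\varepsilon$.* This is clear if $\varepsilon\ge1$. Otherwise, suppose that it fails. Let $u$ minimize $f$, and put $A_s=\sum_{a<r<s}h_r$. By (21), for $a<s\le a+n+1$,

$$
2\varepsilon A_s\le\|x_{a+1}-u\|^2-\|x_s-u\|^2\le\min\{1,2\|x_s-x_{a+1}\|\}.
$$

Thus $Y_s=\sqrt{n/t}+\varepsilon A_s$ never exceeds $3/2$. For $s\in I_i$, the step-size rule gives $h_s\ge Y_s/(3K\sqrt n)$. Hence $Y_{s+1}\ge(1+z)Y_s$, where

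$$
z=\frac\varepsilon{3K\sqrt n}=\frac{\ln(et/n)}n\le1 .
$$

It follows that $Y_{a+n+1}\ge\sqrt{n/t}\,e^{nz/2}=\sqrt e>3/2$, a contradiction.

*Step 3: $f(x_b)\le f(x_p)+\theta\Lambda$ for $p\le b\le t$.* We use the suffix-averaging argument of [6]. Since $x_b$ does not depend on $h_b$, we may apply (21) with $h_b$ replaced by $H$. With this convention, put

$$
T_s=\sum_{r=s}^bh_r,\qquad F_s=\frac1{T_s}\sum_{r=s}^bh_rf(x_r).
$$

Summing (21) from $s$ to $b$ with $u=x_s$ gives $F_s\le f(x_s)+\theta$. For $s<b$ we have $T_{s+1}F_{s+1}=T_sF_s-h_sf(x_s)$ and $h_s\le T_{s+1}$. Therefore

$$
F_{s+1}\le F_s+\theta\frac{h_s}{T_{s+1}}\le F_s+\theta\log_2\frac{T_s}{T_{s+1}}.
$$

Since $F_b=f(x_b)$ and $T_p/T_b\le m$, the claim follows.

Steps 2 and 3 give $E_i\le\delta+\varepsilon+(1+\Lambda)\theta\le\varepsilon+2\Lambda\delta+\Lambda H$. Hence

$$
E_i\le\tfrac12E_{i+1}+2\Lambda\delta+\frac{4K\ln(et/n_i)}{\sqrt{n_i}}.
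$$

Iterating from $E_{j+1}\le1+2\delta$ and using (14), we get $E_0\le\delta+4\Lambda\delta+CK\ell/\sqrt m$. Finally, $f(x_t)-f^*\le E_0-\delta$. □

For example, suppose that the subgradients are exact and $\operatorname{osc}(f_s-f_t)\le\nu LD|t-s|^\beta$, with unknown $\nu,\beta\in(0,1]$. Taking $m=\min\{t,\lceil\nu^{-2/(1+2\beta)}\rceil\}$, we see that every test point has error $O(LD(t^{-1/2}+\nu^{1/(1+2\beta)}))$, up to factors logarithmic in $t$.

## 6 Primal-Dual Taxation of a Changing Industry

We return to the taxation model of [1, Sect. 4.3] and let its data depend on time. Let $U$ be the compact convex set of joint production plans. At time $t$, the total utility $\phi_t$ is continuous and concave on $U$, the pollution is $P_tu$, and its acceptable level is $c_t$. The taxes lie in $Q=\{x\ge0:\|x\|_2\le R\}$, and we take $d(x)=\frac12\|x\|_2^2$. Define

$$
\mathcal L_t(u,x)=\phi_t(u)+\langle x,c_t-P_tu\rangle,\qquad f_t(x)=\max_{u\in U}\mathcal L_t(u,x),
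$$

$$
\Psi_t(u)=\min_{x\in Q}\mathcal L_t(u,x)=\phi_t(u)-R\|(P_tu-c_t)_+\|_2 .
$$

Thus $\Psi_t$ is the welfare with a penalty for excessive pollution, and $\Psi_t(u)\le f_t(x)$ for all $u\in U$ and $x\in Q$.

Facing the taxes $x_t$, the producers choose a plan $u_t$ maximizing $\mathcal L_t(\cdot,x_t)$. The regulator observes only $g_t=c_t-P_tu_t$, which is an exact subgradient of $f_t$. Assume that $\|g_t\|_2\le L$, and put

$$
\Omega_{t,m}=\sum_{s=t-m+2}^t\ \max_{U\times Q}|\mathcal L_s-\mathcal L_{s-1}| .
$$

**Theorem 6.1** *Let the taxes be generated by method (5), and let $6\le m\le t$. Let $q_s$ be the multipliers of the agent $(I_0,\frac12)$, with $I_0$ from (13). Let $\bar u$ be the average of the plans $u_s$, $s\in I_0$, with weights proportional to $1/q_s$. Then*

$$
0\le f_t(x_t)-\Psi_t(\bar u)\le CLR\left(\frac1{\sqrt m}+\frac{\ln(et/m)}m\right)+11\,\Omega_{t,m}.
$$

*Proof* Take $S=1$ and write $\Omega=\Omega_{t,m}$. Note that $V_{t,m}\le2\Omega$. We have $\langle g_s,x_s-v_s\rangle/q_s=2(1-1/q_s)\le2\ln q_s$. So (8) and (10) give, for all $x\in Q$,

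$$
\sum_{s\in I_0}\frac{\langle g_s,x_s-x\rangle}{q_s}\le\sqrt{n_0}+4+6\ln k_0+\frac{n_0}3\sum_{s\in I_0}\pi_s .
$$

By (6), (7) and (16) with $r=1$, the last sum is at most $C\rho(m,\ell)+3V_{t,m}$. Since $\sum_{s\in I_0}1/q_s\ge2n_0/3$, the weighted average of $\langle g_s,x_s-x\rangle$ is at most $C\rho(m,\ell)+3\Omega$.

Next, $\mathcal L_s(u_s,x)=f_s(x_s)-\langle g_s,x_s-x\rangle$, and hence

$$
\mathcal L_t(u_s,x)\ge f_t^*-2\Omega-\langle g_s,x_s-x\rangle .
$$

Averaging, using concavity in $u$, and minimizing over $x$, we get $\Psi_t(\bar u)\ge f_t^*-C\rho(m,\ell)-5\Omega$. It remains to add the bound $\Delta_t\le C\rho(m,\ell)+6\Omega$ from Theorem 3.1. □

Thus the taxes actually charged, together with a recent average of the production plans, nearly solve the *current* primal-dual problem. The taxes do not depend on $m$, and the regulator need not know whether anything has changed.

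## 7 Conclusions

Convergence of all test points is compatible with adaptation to unknown drift. On a compact set and with bounded subgradients, method (5) achieves both from one subgradient per step. The cost of adaptation is the additive term $\ln(et/m)/m$ for exact subgradients, and a factor $\sqrt{\ln(et/m)}$ in the noise term. Under the conditions of Section 4, neither can be removed.

We have not optimized the absolute constants, and the guarantees under noise are in expectation. We do not know whether the additional logarithms in Theorem 5.1 are necessary.

## References

1. Nesterov, Yu., Shikhman, V.: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. **165**, 917–940 (2015)
2. Nesterov, Yu.: Primal-dual subgradient methods for convex problems. Math. Program. **120**, 221–259 (2009)
3. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
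4. Cutkosky, A.: Anytime online-to-batch, optimism and acceleration. In: ICML (2019)
5. Kungurtsev, V., Shikhman, V.: Regularized quasi-monotone method for stochastic optimization. arXiv:2107.03779 (2021)
6. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: ICML (2013)
7. Besbes, O., Gur, Y., Zeevi, A.: Non-stationary stochastic optimization. Oper. Res. **63**, 1227–1244 (2015)
8. Hazan, E., Seshadhri, C.: Efficient learning algorithms for changing environments. In: ICML (2009)
9. Daniely, A., Gonen, A., Shalev-Shwartz, S.: Strongly adaptive online learning. In: ICML (2015)
10. Jun, K.-S., Orabona, F., Wright, S., Willett, R.: Improved strongly adaptive online learning using coin betting. In: AISTATS (2017)
11. Zhang, L., Yang, T., Jin, R., Zhou, Z.-H.: Dynamic regret of strongly adaptive methods. In: ICML (2018)
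12. Jacobsen, A., Esposito, E., Qiu, H., Zhang, M.: Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740 (2026)
13. Cutler, J., Drusvyatskiy, D., Harchaoui, Z.: Stochastic optimization under distributional drift. J. Mach. Learn. Res. **24** (2023)
14. Mazzetto, A., Upfal, E.: An adaptive algorithm for learning with unknown distribution drift. In: NeurIPS (2023)
15. Huang, C., Wang, K.: A stability principle for learning under non-stationarity. arXiv:2310.18304 (2023)
16. Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Mach. Learn. **66**, 321–352 (2007)
17. Orabona, F., Pál, D.: Coin betting and parameter-free online learning. In: NIPS (2016)
18. Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. In: COLT (2018)
19. Kapralov, M., Panigrahy, R.: Prediction strategies without loss. In: NIPS (2011)
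20. Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: ICML (2023)
21. Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1991)
22. Ivgi, M., Hinder, O., Carmon, Y.: DoG is SGD's best friend: a parameter-free dynamic step size schedule. In: ICML (2023)
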